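\documentclass[reprint,onecolumn,aps,amsmath,amssymb]{revtex4-2}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{result}{Result}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hess}{\mathrm{Hess}\,}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\KL}{\mathrm{KL}}
\allowdisplaybreaks
\begin{document}

\title{Near-optimal quantum algorithms for solving high-dimensional semilinear partial differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Semilinear parabolic partial differential equations in many variables are usually solved by sampling. Mouton, Reiter, Chen and Rebentrost accelerated the sampling steps of a deep learning solver with quantum subroutines. Their best cost for estimating the solution to error $\epsilon$ is $\tilde O(\epsilon^{-2})$, which equals the classical cost and leaves out the error of the neural networks. In this work, we give quantum algorithms that compute the true solution at a point with cost $\epsilon^{-1-o(1)}$, on any fixed time horizon and with every source of error bounded. First, we show that all $d$ entries of a Gaussian-weighted mean can be estimated for nearly the price of one. Next, we nest quantum mean estimators to unbounded depth. For constant coefficients, this yields the solution and its gradient along the noise with a number of queries independent of $d$. For elliptic Lipschitz coefficients, we cancel the time discretisation error by treating the Hessian as an additional unknown. The cost is then polynomial in $d$ if the nonlinearity involves boundedly many gradient entries. Finally, lower bounds show that the exponent $1$ is optimal and that classical algorithms need exponent $2$.
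\end{abstract}

\maketitle

\section{Introduction}

Reaction-diffusion processes, stochastic control and the pricing of derivatives under default risk all lead to semilinear parabolic partial differential equations (PDEs). In $d$ variables, a grid has a size exponential in $d$. Probabilistic methods need no grid, but they pay the Monte Carlo price of $\epsilon^{-2}$ samples for error $\epsilon$. For a single expectation value, the quantum-accelerated Monte Carlo (QAMC) method lowers this to $\tilde O(\epsilon^{-1})$ \cite{montanaro}. It is natural to ask whether the same gain is available for a nonlinear equation.

Mouton, Reiter, Chen and Rebentrost \cite{mouton} studied this question for the deep learning method of \cite{han}. Their Result 4 estimates the loss of an architecture with $N$ time steps using $\tilde O(N/\epsilon)$ queries. For the solution they obtain $\tilde O(\epsilon^{-3})$ queries, and $\tilde O(\epsilon^{-2})$ with multilevel methods, which is no better than classical multilevel Monte Carlo. They identify three obstacles. The error of the trained networks cannot be bounded. The Euler scheme has too low a strong order. And QAMC estimates one scalar at a time, so that gradients incur a slowdown in $d$.

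In this work, we obtain a near-quadratic speedup for the solution itself. We replace training by a nested sequence of Picard corrections, which converges provably. We make the error of the Euler scheme one of the quantities being corrected, so that a step size of $1/\mathrm{poly}(d,\log(1/\epsilon))$ suffices. For constant coefficients, we also estimate all entries of the gradient together. The main statements are Results \ref{res:const} and \ref{res:var}, and Table \ref{tab} compares them with earlier work. They need more structure than the loss estimate of \cite{mouton}: the coefficients must be constant or uniformly elliptic. In return, they bound the distance to the true solution.

In Section \ref{sec:gauss} we construct the estimator for Gaussian-weighted means. Section \ref{sec:picard} develops the recursion for an abstract fixed-point system. In Section \ref{sec:pde} we apply it to PDEs and prove the lower bounds, and Section \ref{sec:disc} discusses what remains open. The computational model and the quoted tools are in Appendices \ref{app:model} and \ref{app:tools}. Each Result is stated at the end of the argument that proves it.

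\begin{table}[ht]
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l|l}
Method & Type & Setting & Queries\\ \hline
Deep learning with QAMC \cite{mouton} & Q & network error excluded & $\tilde O(\epsilon^{-3})$\\
Multilevel version \cite{mouton} & C or Q & network error excluded & $\tilde O(\epsilon^{-2})$\\
Multilevel Picard \cite{hjk} & C & heat equation & $\mathrm{poly}(d)\,\epsilon^{-2-\eta}$\\
Multilevel Picard \cite{nnw} & C & smooth elliptic coefficients & $\mathrm{poly}(d)\,\epsilon^{-4-\eta}$\\ \hline
Result \ref{res:const} & Q & constant coefficients & $O(\epsilon^{-1-\eta})$, independent of $d$\\
Result \ref{res:var} & Q & Lipschitz elliptic coefficients, bounded $m$ & $\mathrm{poly}(d)\,\epsilon^{-1-\eta}$\\
Result \ref{res:lower} & Q / C & both settings & $\tilde\Omega(\epsilon^{-1})$ / $\tilde\Omega(\epsilon^{-2})$
\end{tabular}
\caption{Cost of estimating the solution classically (C) or quantumly (Q). Here $\eta>0$ is arbitrary, $m$ is the number of gradient entries in the nonlinearity, and the other parameters of the equation are fixed.}
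\label{tab}
\end{table}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|X\|_k=(\E|X|^k)^{1/k}$. For a vector-valued function, $\|V\|_\infty$ is the supremum over all arguments and entries. An estimate has \emph{error} $\epsilon$ if each of its entries has root-mean-squared error at most $\epsilon$. The symbols $G$ and $G'$ denote independent standard Gaussian vectors in $\R^d$.

The letter $c$ and the $O$ notation stand for absolute constants in all proofs. The letter $C$ denotes a constant depending only on the parameters $L$ and $T$ introduced below, and $\Pi$ denotes a quantity of the form $C(dB)^c$. These may change from line to line.

\subsection{Semilinear Parabolic PDEs}

We consider the same equation as \cite{han,mouton},
\begin{equation}
\partial_t u+\tfrac12\mathrm{Tr}(\sigma\sigma^\top\Hess u)+\mu\cdot\nabla u+f(t,x,u,\sigma^\top\nabla u)=0,\qquad u(T,x)=g(x),
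\label{eq:pde}
\end{equation}
on $[0,T]\times\R^d$, with $\mu(t,x)\in\R^d$ and $\sigma(t,x)\in\R^{d\times d}$. The algorithms can query the values of $\mu$, $\sigma$, $f$ and $g$. We put $Z=\sigma^\top\nabla u$, which is the function that the networks of \cite{han} are trained to represent. For a point $q=(s,y)$ we put $F(q)=f(q,u(q),Z(q))$.

\begin{assumption}\label{ass:1}
There are known numbers $L,B\ge1$ and weights $\ell_i\ge0$ with $\sum_{i=1}^d\ell_i\le1$ such that the following holds. We have $\|\sigma\|_{\rm op}\le L$, $|g|\le B$ and $|f(t,x,0,0)|\le B$. The functions $g$ and $f$ are continuous and $B$-Lipschitz in $x$, and
\begin{equation}
|f(t,x,v,z)-f(t,x,v',z')|\le L|v-v'|+L\Big(\sum_i\ell_i|z_i-z_i'|^2\Big)^{1/2}.
\label{eq:lip}
\end{equation}
The solution $u$ is continuous, is of class $C^{1,2}$ for $t<T$, and has $u$, $\nabla u$ and $\sqrt{T-t}\,\Hess u$ bounded.
\end{assumption}

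The last sentence is purely qualitative: no bound on these functions has to be known, and none enters the cost. By the Cauchy--Schwarz inequality, Eq.~\eqref{eq:lip} includes the condition $\sum_iL_i|z_i-z_i'|$ with $\sum_iL_i\le L$ used in \cite{hjk,nnw}. We let $m$ be the number of nonzero weights, and label them $\ell_1,\dots,\ell_m$. For non-constant coefficients we add the following.

\begin{assumption}\label{ass:2}
We have $|\mu|\le B$ and $\|\sigma^{-1}\|_{\rm op}\le L$. Both $|\mu(t,x)-\mu(s,y)|$ and $\|\sigma(t,x)-\sigma(s,y)\|_F$ are at most $L|x-y|+B|t-s|^{1/2}$.
\end{assumption}

\subsection{Related Work: Monte Carlo and Quantum Algorithms for Nonlinear Problems}

Our recursion is a quantum version of the multilevel Picard method, introduced in \cite{ehjk}. Gradient-dependent nonlinearities were treated in \cite{hjk} for the heat equation and in \cite{nnw} for smooth elliptic coefficients, with the costs in Table \ref{tab}. The recent preprint \cite{rlp} obtains polynomial tractability for gradient-dependent heat equations using random levels. All these methods are classical, so the $\tilde\Omega(\epsilon^{-2})$ bound of Result \ref{res:lower} applies to them.

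Quantum multilevel Monte Carlo methods for stochastic differential equations were introduced in \cite{an}, and extended to further pricing models in \cite{herman,li}. They rely on schemes of strong order one, or on exact simulation. Carleman linearisation \cite{carleman} treats polynomial nonlinearities and returns an amplitude-encoded state. The quantum regression method of \cite{fujita} for backward stochastic differential equations depends on a choice of basis functions.

The closest quantum results concern nested expectations. In \cite{bhsw}, QAMC is run inside QAMC for one nesting. In \cite{swb}, the authors reach depth $D$ at cost $O(\epsilon^{-1}\log^{3D+1}(1/\epsilon))$, and we use their ideas of fixed level schedules and clipped estimators. They take $D$ constant. A Picard iteration needs $D$ of order $\log(1/\epsilon)/\log\log(1/\epsilon)$, and their overhead then becomes a power of $1/\epsilon$. Our recursion avoids this loss.

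Section \ref{sec:gauss} builds on Jordan's gradient algorithm \cite{jordan} and its combination with central differences in \cite{gaw}. Extracting the linear part of a function from a noise semigroup is an idea of Pisier \cite{pisier}. For general random vectors, a dimension factor in quantum mean estimation is unavoidable \cite{chj}. In Section \ref{sec:var}, freezing the coefficients follows the parametrix method \cite{bally,htt}, and the derivative weights are a discrete form of coupling by change of measure \cite{atw}.

\section{Estimating Gaussian-Weighted Means}
\label{sec:gauss}

Gradients of solutions to heat equations are means of a scalar times a Gaussian vector. In a nested algorithm, any overhead in $d$ for such a mean is multiplied at every level. We show here that there need be none.

\textbf{Setting} $-$ A circuit takes an input in $\R^d$ and returns a random real number $\Phi$. Suppose that $\|\Phi\|_2\le\nu$ when the input is $G$. We want to estimate $a=\E[\Phi G]$ with error $\nu/M$, where $M\ge2$. By rescaling we take $\nu=1$, and we put $K=60M$. We will imprint the phase $e^{iKa\cdot y}$ on a Gaussian superposition over $y$ and measure its frequency.

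\textbf{Isolating the linear part} $-$ Expand $\E[\Phi\mid G]=\sum_{k\ge0}\Phi_k(G)$ into Hermite components of degree $k$. These are orthogonal, $\sum_k\|\Phi_k\|_2^2\le1$, and $\Phi_1(G)=a\cdot G$. In particular, $|a|\le1$. For $|\rho|\le1$ the vector $\rho G+\sqrt{1-\rho^2}G'$ is again standard Gaussian. By Mehler's formula, the output on this input has conditional mean $\sum_k\rho^k\Phi_k(G)$ given $G$.

For an integer $n$ and $1\le|j|\le n$, let
\begin{equation}
\rho_j=\frac{j}{2n},\qquad c_j=\frac{2n(-1)^{j+1}}{j}\,\frac{(n!)^2}{(n-j)!\,(n+j)!}.
\end{equation}
These are the central difference weights, which give the exact derivative at $0$ of every polynomial of degree at most $2n$. Hence $\sum_jc_j\rho_j^k$ equals $1$ for $k=1$ and vanishes for all other $k\le2n$. Also $\sum_j|c_j|\le4n^2$ and $|\rho_j|\le1/2$, so the same sum is at most $4n^24^{-n}$ in absolute value for $k>2n$.

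Let $X=\sum_jc_j\Phi^{(j)}$, where $\Phi^{(j)}$ is the output on input $\rho_jG+\sqrt{1-\rho_j^2}G'$. For a suitable $n=O(\log M)$, orthogonality gives
\begin{equation}
\|X\|_2\le4n^2,\qquad\big\|\E[X\mid G]-a\cdot G\big\|_2\le4n^24^{-n}\le10^{-3}/K.
\label{eq:lin}
\end{equation}

\textbf{Quantum circuit} $-$ Round each entry of $G$ to the nearest point of a finite grid with spacing $\Delta\le1/K$, and call the result $y$. Let $\pi$ be the law of one entry of $y$. With $O(\log(dM))$ qubits per entry, we can arrange that $\|G-y\|_2\le10^{-3}/K$ and that the two outermost points at each end have probability at most $\Delta^2$. By Eq.~\eqref{eq:lin},
\begin{equation}
\big\|\E[X\mid y]-a\cdot y\big\|_2\le2\cdot10^{-3}/K.
\label{eq:lin2}
\end{equation}
Given $y$, we can sample $X$ by drawing $G$ from the cell of $y$. The circuit has four steps.
\begin{enumerate}
\item Prepare $\bigotimes_{i=1}^d\sum_{y_i}\sqrt{\pi(y_i)}\,|y_i\rangle$.
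\item Controlled on $y$, compute an estimate $\hat X$ of $\E[X\mid y]$ by Lemma \ref{lem:qamc}, with standard deviation bound $400n^2$, accuracy $10^{-3}/K$ and failure probability $10^{-4}$.
\item Apply the phase $e^{iK\hat X}$ and undo step 2.
\item Measure each of the $d$ registers in the Fourier basis, obtaining frequencies $\xi_i\in(-\pi/\Delta,\pi/\Delta]$.
\end{enumerate}

\textbf{Error analysis} $-$ By Markov's inequality, the standard deviation bound in step 2 fails for a set of $y$ of probability at most $10^{-4}$. Step 2 is unitary and does not change $y$. The distance between the state after step 3 and the product state with exact phases $e^{iKa\cdot y}$ is therefore
\begin{equation}
\big\|e^{iK\hat X}-e^{iKa\cdot y}\big\|_2\le2\sqrt{2\cdot10^{-4}}+3\cdot10^{-3}<0.04,
\label{eq:state}
\end{equation}
where we used Eq.~\eqref{eq:lin2}.

Consider one factor $\psi(y)=\sqrt{\pi(y)}e^{iby}$ of this product state, with $b=Ka_i$. The cyclic shift $S$ of the grid has eigenvalues $e^{i\xi\Delta}$ on the Fourier basis, so
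\begin{equation}
\E|e^{i\xi\Delta}-e^{ib\Delta}|^2=\sum_y\big|(S\psi)(y)-e^{ib\Delta}\psi(y)\big|^2\le13\Delta^2.
\end{equation}
To see the inequality, let $\gamma$ be the Gaussian density. Away from the ends, the summand is $(\sqrt{\pi(y+\Delta)}-\sqrt{\pi(y)})^2$. By the triangle inequality in $L^2$ of each cell, these summands add up to at most $\int(\sqrt{\gamma(w+\Delta)}-\sqrt{\gamma(w)})^2dw=2-2e^{-\Delta^2/8}\le\Delta^2/4$. Each of the three summands involving an end point is at most $4\Delta^2$.

We have $|b\Delta|\le1$, and $|e^{i\phi}-1|\ge0.4|\phi|$ for $|\phi|\le\pi+1$. Hence $\E|\xi-b|^2\le82$, and $|\xi-b|\le30$ with probability at least $0.9$. By Eq.~\eqref{eq:state}, the actual circuit gives $|\xi_i/K-a_i|\le1/(2M)$ with probability at least $0.86$, for each $i$.

We repeat the circuit $O(\log M)$ times, take entrywise medians of $\xi_i/K$, and clip them to $[-1,1]$. For each entry the failure probability is then at most $1/(8M^2)$, so the mean-squared error is at most $1/(4M^2)+4/(8M^2)\le1/M^2$. No union bound over the entries is needed.

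\textbf{Query complexity} $-$ Step 2 uses $O(n^2M\log^2M)$ samples of $X$, each made of $2n$ calls. Including the repetitions, we arrive at the following result.

\begin{result}[Gaussian-Weighted Means]\label{res:gauss}
Let a circuit with input $G$ have output $\Phi$ with $\|\Phi\|_2\le\nu$. For $M\ge2$, the vector $\E[\Phi G]\in\R^d$ can be estimated with error $\nu/M$ using $O(M\log^6M)$ calls to the circuit and its inverse, independently of $d$.
\end{result}

\section{Quantum-Accelerated Picard Iteration}
\label{sec:picard}

We now nest the estimators. The logarithms in Result \ref{res:gauss} and Lemma \ref{lem:qamc} involve only the ratio $M$ of magnitude to accuracy. If each level is given an accuracy that depends on its distance from the top, these logarithms form a convergent series. A strong enough contraction then pays for them.

\begin{definition}[Sampled Fixed-Point System]\label{def:sys}
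Let $V$ be a bounded function on a set of points, with values in $\R^{n_V}$. A \emph{term} $b$ is a procedure that, given a point $p$, draws a random variable $\zeta$, computes a point $q=q(p,\zeta)$, and evaluates a real function $\Psi_b(p,\zeta,v)$ of $v\in\R^{n_V}$. It has a \emph{direction} $\omega_b$. This is either a fixed coordinate vector, or a Gaussian vector $G$ placed in $d$ fixed entries. In the latter case, $\zeta$ consists of $G$ and randomness independent of $G$.

The term has \emph{size} $A_0$ if $\|\Psi_b(p,\zeta,0)\|_2\le A_0$ for all $p$. It has \emph{gain} $\theta_b$ if, for all $p$ and $\delta$,
\begin{equation}
\|\Psi_b(p,\zeta,v)-\Psi_b(p,\zeta,V(q))\|_2\le\theta_b\delta
\end{equation}
whenever $v$ is an estimate of $V(q)$ with error $\delta$ conditionally on $\zeta$. A \emph{system} with residual $R$ is an identity
\begin{equation}
V(p)=\sum_{b=1}^{n_t}\E\big[\Psi_b(p,\zeta,V(q))\,\omega_b\big]+R(p),
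\end{equation}
in which at most three terms contribute to each entry. Its total gain is $\theta=\sum_b\theta_b$.
\end{definition}

Each entry of a direction has $L^2$ norm at most $1$. Taking $v=0$ and using the Cauchy--Schwarz inequality, a system whose terms have size $A_0$ satisfies
\begin{equation}
\|V\|_\infty\le3A_0+\theta\|V\|_\infty+\|R\|_\infty.
\label{eq:apriori}
\end{equation}

\textbf{Recursion} $-$ Let $A$ bound both $\|V\|_\infty$ and the sizes of the terms. Suppose that $\theta\le1/24$, $0<\epsilon\le A$ and $\|R\|_\infty\le\epsilon/4$. Put $\delta_n=A2^{-n}$. For $n\le\lceil\log_2(A/\epsilon)\rceil$ we construct a circuit $\mathcal A_n$ that, on every input $p$, estimates $V(p)$ with error $\delta_n$. For these $n$ we have $\|R\|_\infty\le\delta_n/2$. The circuit $\mathcal A_0$ returns $0$.

Let $n\ge1$ and fix a term $b$. Let $J$ be the least integer $j\ge0$ with $\theta_b\delta_j\le\delta_n/12$. Then $J\le n-1$. Write $\Psi^j=\Psi_b(p,\zeta,\mathcal A_j(q))$, where each call uses fresh randomness. We estimate the summands of
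\begin{equation}
\E[\Psi^J\omega_b]=\E[\Psi^0\omega_b]+\sum_{j=1}^J\E[(\Psi^j-\Psi^{j-1})\omega_b]
\label{eq:tele}
\end{equation}
separately, by Lemma \ref{lem:qamc} or Result \ref{res:gauss} according to the direction. For the first summand we use $\nu=A$ and $M=24\cdot2^n$. For summand $j$, with $k=n-j$, we use
\begin{equation}
\nu=3\theta_b\delta_j,\qquad M=144\,\theta_b2^kk^2.
\label{eq:M}
\end{equation}
This $\nu$ is valid by the definition of the gain and the induction hypothesis. Minimality of $J$ gives $\theta_b2^k>1/24$, so that $6<M\le6\cdot2^kk^2$. The circuit $\mathcal A_n$ returns the sum of all these estimates over all terms.

\textbf{Error analysis} $-$ For one term, replacing $V(q)$ by $\mathcal A_J(q)$ changes each entry of the mean by at most $\theta_b\delta_J\le\delta_n/12$. The first summand of Eq.~\eqref{eq:tele} is estimated with error $\delta_n/24$. The others have total error at most $\sum_{k\ge1}\delta_n/(48k^2)<\delta_n/24$. Three terms and the residual therefore give error at most $3\delta_n/6+\delta_n/2=\delta_n$, which completes the induction.

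\textbf{Query complexity} $-$ Let $\Gamma$ bound the cost of evaluating one term, and let $Q_n$ be the cost of $\mathcal A_n$. By Eq.~\eqref{eq:M}, $\log M=O(k)$, so summand $j$ needs $O(\theta_b2^kk^8)$ calls. Summing over the terms, there is an absolute constant $c_1\ge2$ with
\begin{equation}
Q_n\le c_1n_t\Gamma\,2^nn^6+c_1\theta\sum_{k=1}^{n-1}2^kk^8\,(\Gamma+Q_{n-k}+Q_{n-k-1}),\qquad Q_0=0.
\end{equation}
For $0<\eta\le1$ let $S_\eta=\sum_{k\ge1}k^82^{-\eta k}=O(\eta^{-9})$. Choose an absolute constant $c_0>0$ such that
\begin{equation}
\theta_*:=c_0\eta^9\le\min\{1/24,\;1/(6c_1S_\eta)\}.
\label{eq:thetastar}
\end{equation}
Suppose that $\theta\le\theta_*$, and put $Q=2c_1S_\eta n_t\Gamma\ge\Gamma$. If $Q_j\le Q\,2^{(1+\eta)j}$ for all $j<n$, then
\begin{equation}
Q_n\le\big(c_1S_\eta n_t\Gamma+3c_1\theta S_\eta Q\big)2^{(1+\eta)n}\le Q\,2^{(1+\eta)n}.
\end{equation}
Taking $n=\lceil\log_2(A/\epsilon)\rceil$ proves the following.

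\begin{result}[Quantum-Accelerated Picard Iteration]\label{res:picard}
Let $0<\eta\le1$, and consider a system with $n_t$ terms and total gain at most $c_0\eta^9$. Let $A$ bound $\|V\|_\infty$ and the sizes of the terms. If $0<\epsilon\le A$ and $\|R\|_\infty\le\epsilon/4$, then $V(p)$ can be estimated with error $\epsilon$, for any $p$, at cost $O\big(\eta^{-9}n_t\Gamma(A/\epsilon)^{1+\eta}\big)$.
\end{result}

\section{Quantum-Accelerated Picard Iteration and PDEs}
\label{sec:pde}

It remains to write Eq.~\eqref{eq:pde} as a system with small total gain. Throughout this section, $p=(t,x)$ with $t<T$, $q=(s,y)$ with $t<s<T$, $\tau=s-t$ and $\Theta=T-t$. We fix $\epsilon,\eta\in(0,1]$ and take $\theta_*$ from Eq.~\eqref{eq:thetastar}.

The vector $V(p)$ will contain $e^{-\lambda\Theta}u(p)$ and $e^{-\lambda\Theta}Z_i(p)$ for all $i\le m$, where $\lambda\ge1$ is a parameter. An expression containing $u(q)$ or $F(q)$ is read as a function of $V(q)$, and hence of $v$. By Eq.~\eqref{eq:lip}, an error $\delta$ in $v$ causes errors of at most
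\begin{equation}
e^{-\lambda\tau}\delta\quad\text{in }e^{-\lambda\Theta}u(q),\qquad2Le^{-\lambda\tau}\delta\quad\text{in }e^{-\lambda\Theta}F(q).
\label{eq:prop}
\end{equation}
At $v=0$, the first quantity vanishes and the second is bounded by $Be^{-\lambda\tau}$. It suffices to estimate $V$ with error $\epsilon'=\epsilon e^{-\lambda T}$.

Time integrals become terms by importance sampling. Suppose that the integrand at time $s$ is a term with gain $\chi(s)$ and size $B\chi(s)$. We then call $\chi$ a \emph{profile}. Draw $s$ with density $\chi/\int\chi$, and multiply the integrand by $(\int\chi)/\chi(s)$. The mean of the resulting term is the time integral, its gain is $\int\chi$, and its size is $B\int\chi$.

\subsection{Constant Coefficients}

Let $\mu$ and $\sigma$ be constant, and put $Y_s=x+\mu\tau+\sqrt\tau\,\sigma G$. Let $Y_T'$ be $Y_T$ with $G'$ in place of $G$. It\^o's formula gives the first equation below. The second follows by differentiating along the columns of $\sigma$, which amounts to shifting $G$:
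\begin{align}
u(p)&=\E g(Y_T)+\int_t^T\E F(s,Y_s)\,ds,\\
Z(p)&=\E\Big[\frac{g(Y_T)-g(Y_T')}{\sqrt\Theta}\,G\Big]+\int_t^T\E\Big[\frac{F(s,Y_s)}{\sqrt\tau}\,G\Big]ds.
\end{align}
After multiplication by $e^{-\lambda\Theta}$, this is a system for $V=e^{-\lambda\Theta}(u,Z)$ with four terms and no residual. The two terms for $Z$ have a Gaussian direction.

The terminal terms have gain $0$. Their sizes are $B$ and, by the Gaussian Poincar\'e inequality, $\sqrt2BL$. By Eq.~\eqref{eq:prop}, the integrals have profiles $2Le^{-\lambda\tau}$ and $2Le^{-\lambda\tau}\tau^{-1/2}$. The total gain is thus at most $2L/\lambda+2L\sqrt{\pi/\lambda}\le6L/\sqrt\lambda$.

We choose $\lambda=(6L/\theta_*)^2$. All sizes are then at most $2BL$, and Eq.~\eqref{eq:apriori} allows $A=7BL$. Each term needs at most two queries. Result \ref{res:picard} with error $\epsilon'$ now gives our first main statement.

\begin{result}[Constant Coefficients]\label{res:const}
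Let Assumption \ref{ass:1} hold with constant $\mu$ and $\sigma$, where $\sigma$ may be singular and $f$ may depend on all $d$ entries of $Z$. For any $\epsilon,\eta\in(0,1]$ and any point $p$, a quantum algorithm estimates $u(p)$ and all entries of $\sigma^\top\nabla u(p)$ with error $\epsilon$ using at most
\begin{equation}
\exp(C\eta^{-18})\,(B/\epsilon)^{1+\eta}
\end{equation}
queries, where $C$ depends only on $L$ and $T$. The number of operations obeys the same bound multiplied by $d^c$.
\end{result}

\subsection{Variable Coefficients}
\label{sec:var}

We now work under Assumptions \ref{ass:1} and \ref{ass:2}. Paths can no longer be sampled exactly, and an Euler path of strong error $\epsilon$ costs $\epsilon^{-2}$ steps. Instead, we use a coarse Euler path and include its exact defect in the system. The defect involves the first and second derivatives of $u$, so these become unknowns too.

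\textbf{Setting} $-$ Let $\partial^\alpha$ range over the $d+d^2$ spatial partial derivatives of order $|\alpha|\in\{1,2\}$. Put $\dist(p,q)=|x-y|+|t-s|^{1/2}$, and define the defect
\begin{equation}
\mathcal E(p,q)=(\mu(q)-\mu(p))\cdot\nabla u(q)+\tfrac12\mathrm{Tr}\big[(\sigma\sigma^\top(q)-\sigma\sigma^\top(p))\,\Hess u(q)\big].
\end{equation}
It is a linear combination of the $\partial^\alpha u(q)$, with coefficients whose absolute values sum to at most $\Pi\,\dist(p,q)$.

Suppose that $dY_s=\mu(p_s)ds+\sigma(p_s)dW_s$, where the \emph{freezing point} $p_s$ is adapted and piecewise constant. It\^o's formula and Eq.~\eqref{eq:pde} give, for every $\kappa\ge0$,
\begin{equation}
u(t,Y_t)=\E\Big[e^{-\kappa\Theta}g(Y_T)+\int_t^Te^{-\kappa\tau}\big(\kappa u+F+\mathcal E(p_s,\cdot)\big)(s,Y_s)\,ds\Big].
\label{eq:ito}
\end{equation}
The passage to the end point $T$ is justified by the bounds in Assumption \ref{ass:1}.

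We introduce parameters $\kappa\ge1$, $\beta,h\in(0,1]$ and $r\in(0,1/e]$, with $r\sqrt T\le\sqrt h$, to be fixed at the end. The unknown vector is
\begin{equation}
V(p)=e^{-\lambda\Theta}\Big(u(p),\ (Z_i(p))_{i\le m},\ \big(\beta\sqrt\Theta\,\partial^\alpha u(p)\big)_\alpha\Big).
\end{equation}
It is bounded by Assumption \ref{ass:1}. For any point $\hat p$, an error $\delta$ in $v$ causes an error of at most
\begin{equation}
\frac{\Pi\,\dist(\hat p,q)}{\beta\sqrt{T-s}}\,\delta\quad\text{in }e^{-\lambda\Theta}\mathcal E(\hat p,q),
\label{eq:prop2}
\end{equation}
and the defect vanishes at $v=0$. Each entry of $V$ will have three terms, all with a coordinate direction: a terminal term, a source term and a defect term.

\textbf{The value} $-$ Let $Y$ be the Euler path from $p$ on the grid $t_j=t+jh$. Thus $p_s=(t_j,Y_{t_j})$ for $t_j<s\le t_{j+1}$, and $\|\dist(p_s,(s,Y_s))\|_2\le\Pi\sqrt h$. We use Eq.~\eqref{eq:ito} with $\kappa=0$. The terminal term has size $B$. By Eqs.~\eqref{eq:prop} and \eqref{eq:prop2}, the source and the defect have profiles $2Le^{-\lambda\tau}$ and $\Pi\sqrt h/(\beta\sqrt{T-s})$. Their gains are at most $2L/\lambda$ and $\Pi\sqrt h/\beta$.

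\textbf{The gradient entries} $-$ Fix $i\le m$. Put $\varrho=r\sqrt\Theta\le\sqrt h$ and $x'=x+\varrho\,\sigma(p)e_i$. We replace $Z_i(p)$ by $(u(t,x')-u(t,x))/\varrho$. By Taylor's theorem, this leaves a residual of at most $\Pi r\|V\|_\infty/\beta$ in the corresponding entry of $V$.

Let $Y'$ be the Euler path from $(t,x')$ on the same grid, except that its first step is frozen at $p$. Call its freezing points $p_s'$. We subtract the two instances of Eq.~\eqref{eq:ito} with $\kappa=0$.

For the terminal term, we drive both paths by the same Brownian motion. A step of length $h'\le h$ multiplies their mean-squared distance by at most $(1+Lh')^2+L^2h'$. Hence $(g(Y_T')-g(Y_T))/\varrho$ has size $CB$. For the time integrals we need a weight whose norm is free of $d$ and $h$, and which uses no derivatives of the coefficients.

\begin{lemma}[Likelihood-Ratio Weights]\label{lem:weight}
For each $s\in(t,T)$, one can sample a real number $w$ and points $\hat p$ and $\hat q=(s,\hat y)$, using $O(1+T/h)$ queries, such that for every bounded measurable $\phi$,
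\begin{equation}
\E[w\,\phi(\hat p,\hat q)]=\frac{\E\phi(p_s',(s,Y_s'))-\E\phi(p_s,(s,Y_s))}{\varrho},
\end{equation}
and such that $\|w\|_2\le C/\sqrt\tau$ and $\|w\,\dist(\hat p,\hat q)\|_2\le\Pi\sqrt{h/\tau}$.
\end{lemma}

\emph{Proof.} Suppose first that $\tau\le h$. Both paths are then frozen at $p$. Draw $U$ uniformly from $[0,1]$ and put
\begin{equation}
\hat p=p,\qquad\hat y=x+U\varrho\,\sigma(p)e_i+\mu(p)\tau+\sqrt\tau\,\sigma(p)G,\qquad w=G_i/\sqrt\tau.
\end{equation}
The derivative of $\E[\phi(\hat p,\hat q)\mid U]$ with respect to $U$ is $\varrho\,\E[w\phi(\hat p,\hat q)\mid U]$, which gives the identity. The bounds follow from $\varrho\le\sqrt h$ and $\tau\le h$.

Now let $kh<\tau\le(k+1)h$ with $k\ge1$. Let $P$ be the law of $(Y_{t_1},\dots,Y_{t_k})$. We construct a nearby law $P'$ whose last point is distributed as $Y_{t_k}'$.

Given a path $y_1,\dots,y_k$ with $y_0=x$, let $\mu_j,\sigma_j$ be the coefficients at $(t_j,y_j)$. Define $\xi_j$ by $y_{j+1}=y_j+\mu_jh+\sigma_j\xi_j$. Define a second path $y_j'=y_j+D_j$ recursively by $D_0=x'-x$, $D_k=0$ and
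\begin{equation}
D_{j+1}=\Big(1-\frac1{k-j}\Big)D_j+(\sigma_j'-\sigma_j)\xi_j,\qquad0\le j\le k-2.
\label{eq:D}
\end{equation}
Here $\mu_j',\sigma_j'$ are the coefficients at $(t_j,y_j')$ for $j\ge1$, and at $p$ for $j=0$. For $j\le k-2$,
\begin{equation}
y_{j+1}'=y_j'+\mu_jh-\frac{D_j}{k-j}+\sigma_j'\xi_j.
\label{eq:yprime}
\end{equation}
The same formula holds for $j=k-1$ with $\sigma_j$ in place of $\sigma_j'$. So the map $y\mapsto y'$ can be inverted step by step. Let $P'$ be the law of $y$ under which $y'$ has the law of $(Y'_{t_1},\dots,Y'_{t_k})$. Since $y_k=y_k'$, it has the required last point.

Under $P$, the $\xi_j$ are independent with law $\mathcal N(0,hI)$. For $k-j\ge2$, Eq.~\eqref{eq:D} gives
\begin{equation}
\E_P|D_{j+1}|^2\le\Big(1-\frac1{k-j}\Big)^2(1+4L^2h)\,\E_P|D_j|^2,\qquad\text{so}\qquad\E_P|D_j|^2\le C\varrho^2\Big(\frac{k-j}k\Big)^2.
\end{equation}
Compare the conditional laws of $y_{j+1}'$ given the past. Under $P'$ it is Gaussian with mean $y_j'+\mu_j'h$ and covariance $h\sigma_j'\sigma_j'^\top$. Under $P$ it is given by Eq.~\eqref{eq:yprime}. The means differ by at most $|D_j|/(k-j)+Lh|D_j|\le(1+LT)|D_j|/(k-j)$. The covariances differ only in the last step. The chain rule for relative entropy and Lemma \ref{lem:kl} give
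\begin{equation}
\KL(P\|P')\le\sum_{j=0}^{k-1}\frac{C\,\E_P|D_j|^2}{h(k-j)^2}+C\,\E_P|D_{k-1}|^2\le\frac{C\varrho^2}{kh}\le\frac{C\varrho^2}\tau.
\end{equation}

The likelihood ratio $\Lambda=dP'/dP$ is a product of $k$ ratios of Gaussian densities, so it can be computed with $O(k)$ queries. Sample $y$ from $(P+P')/2$ and put $w=\frac2\varrho\frac{\Lambda-1}{\Lambda+1}$. Weighting by $w$ turns this mixture into $(P'-P)/\varrho$. Moreover,
\begin{equation}
\E w^2=\frac2{\varrho^2}\E_P\frac{(\Lambda-1)^2}{\Lambda+1}\le\frac4{\varrho^2}\E_P(\sqrt\Lambda-1)^2\le\frac4{\varrho^2}\KL(P\|P')\le\frac C\tau.
\end{equation}
Finally, put $\hat p=(t_k,y_k)$, and obtain $\hat y$ by a fresh Euler step from $\hat p$ to time $s$. Both $Y$ and $Y'$ continue from time $t_k$ in this way, which proves the identity. Conditionally on $y$, the $L^2$ norm of $\dist(\hat p,\hat q)$ is at most $\Pi\sqrt h$, which proves the last bound. $\square$

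We apply the lemma with $\phi=F(\hat q)$ and $\phi=\mathcal E(\hat p,\hat q)$. By Eqs.~\eqref{eq:prop} and \eqref{eq:prop2}, the source and the defect have profiles $Ce^{-\lambda\tau}\tau^{-1/2}$ and $\Pi\sqrt h/(\beta\sqrt{\tau(T-s)})$. Their gains are at most $C/\sqrt\lambda$ and $\Pi\sqrt h/\beta$.

\textbf{The auxiliary derivatives} $-$ For these entries we freeze at $p$ for the whole interval, and use the damping $\kappa$ to keep the defect small. Let $Y_s=x+\mu(p)\tau+\sqrt\tau\,\sigma(p)G$. Let $H_\alpha$ be the entry of $\sigma(p)^{-\top}G$, or of $\sigma(p)^{-\top}(GG^\top-I)\sigma(p)^{-1}$, that corresponds to $\partial^\alpha$. Then $\E H_\alpha=0$ and $\|H_\alpha\|_4\le C$. We also have $\|\dist(p,(s,Y_s))\|_4\le\Pi\sqrt\tau$ and $\tau^{-|\alpha|/2}\le C/\tau$. Differentiating Eq.~\eqref{eq:ito} in the starting point, with the freezing point held fixed, gives
\begin{equation}
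\partial^\alpha u(p)=\frac{e^{-\kappa\Theta}}{\Theta^{|\alpha|/2}}\E\big[(g(Y_T)-g(x))H_\alpha\big]+\int_t^T\frac{e^{-\kappa\tau}}{\tau^{|\alpha|/2}}\E\big[\big(\kappa u+F+\mathcal E(p,\cdot)\big)(s,Y_s)\,H_\alpha\big]ds.
\label{eq:hess}
\end{equation}
To justify this, apply It\^o's formula from time $t+\iota$ onwards, with $\iota>0$. The derivatives can then be placed on the Gaussian density, since $\tau\ge\iota$. As $\iota\to0$, the left-hand side $e^{-\kappa\iota}\E\,\partial^\alpha u(t+\iota,Y_{t+\iota})$ tends to $\partial^\alpha u(p)$. The integral converges absolutely, because the next two paragraphs show that its integrand is bounded by a multiple of $\tau^{-1/2}$ near $\tau=0$.

We multiply Eq.~\eqref{eq:hess} by $\beta\sqrt\Theta e^{-\lambda\Theta}$. The terminal term has size $\Pi$. In the defect term, the factor $\beta$ cancels the one in Eq.~\eqref{eq:prop2}. Since $\Theta=\tau+(T-s)$, it has the profile
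\begin{equation}
\Pi\,e^{-\kappa\tau}\big(\tau^{-1/2}+(T-s)^{-1/2}\big).
\end{equation}
As $e^{-\kappa\tau}$ is decreasing, the second summand has an integral no larger than the first. The gain is therefore at most $\Pi/\sqrt\kappa$.

In the source term $\kappa u+F$, we keep only the times $\tau\ge r^2\Theta$. There it has profile $C\beta\kappa/\tau$, and hence gain $C\beta\kappa\log(1/r)$. The other times go into the residual. By the definition of $V$ and our assumptions, $e^{-\lambda\Theta}(\kappa u+F)(s,\cdot)$ is Lipschitz with constant $\Pi\kappa(1+\|V\|_\infty)/(\beta\sqrt{T-s})$. Since $\E H_\alpha=0$, we may subtract its value at $x$, which gains a factor $\Pi\sqrt\tau$. The residual is therefore at most
\begin{equation}
\Pi\kappa(1+\|V\|_\infty)\sqrt\Theta\int_0^{r^2\Theta}\frac{d\tau}{\sqrt{\tau(\Theta-\tau)}}\le\Pi\kappa r\,(1+\|V\|_\infty).
\end{equation}

\textbf{Choice of parameters} $-$ We have built a system with $O(d^2)$ terms. Adding up the bounds, there are $C_1\ge1$ and $\Pi_1\ge B$, independent of $\lambda,\kappa,\beta,h,r$, such that the terminal terms have size $\Pi_1$ and
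\begin{align}
\theta&\le\frac{C_1(m+1)}{\sqrt\lambda}+\Pi_1\Big(\frac1{\sqrt\kappa}+\beta\kappa\log\frac1r+\frac{\sqrt h}\beta\Big),\label{eq:gain}\\
\|R\|_\infty&\le\Pi_1(\kappa+1/\beta)\,r\,(1+\|V\|_\infty).\label{eq:res}
\end{align}
The remaining terms have size at most $B\theta$. In Eq.~\eqref{eq:gain}, the dimension multiplies only those contributions that can be made small without increasing $\lambda$. This is what keeps $d$ out of the factor $e^{\lambda T}$. We choose, in this order,
\begin{equation}
\lambda=\Big(\frac{4C_1(m+1)}{\theta_*}\Big)^2,\quad\kappa=\Big(\frac{4\Pi_1}{\theta_*}\Big)^2,\quad r=\Big(\frac{\epsilon'}{(80+\sqrt T)\kappa^3}\Big)^2,\quad\beta=\frac{\kappa^{-3/2}}{\log(1/r)},\quad h=\frac{\beta^2}\kappa.
\end{equation}
Each of the four contributions in Eq.~\eqref{eq:gain} equals $\theta_*/4$. Using $r\log(1/r)\le\sqrt r$ and $\Pi_1^2\le\kappa$, we find that $r\sqrt T\le\sqrt h$, and that Eq.~\eqref{eq:res} becomes
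\begin{equation}
\|R\|_\infty\le\frac{\epsilon'}{40\Pi_1}(1+\|V\|_\infty).
\end{equation}
Since $\|V\|_\infty$ is finite, Eq.~\eqref{eq:apriori} now gives $\|V\|_\infty\le4\Pi_1$. Consequently $\|R\|_\infty\le\epsilon'/8$, and Result \ref{res:picard} applies with $A=4\Pi_1$ and error $\epsilon'$.

\textbf{Query complexity} $-$ One term needs $O(1+T/h)$ queries and $O(d^3(1+T/h))$ arithmetic operations, where $1/h=\kappa^4\log^2(1/r)$. The total cost is therefore at most $\Pi\,\eta^{-c}(1/\epsilon')^{1+\eta}\log^c(2/\epsilon')$. We absorb the logarithms by running the construction with $\eta/2$, and insert $\epsilon'=\epsilon e^{-\lambda T}$. This proves our second main statement.

\begin{result}[Elliptic Lipschitz Coefficients]\label{res:var}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold. For any $\epsilon,\eta\in(0,1]$ and any point $p$, a quantum algorithm estimates $u(p)$ and $Z_1(p),\dots,Z_m(p)$ with error $\epsilon$ using at most
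\begin{equation}
\exp\!\big(C(m+1)^2\eta^{-18}\big)\,(dB)^c\,\epsilon^{-1-\eta}
\end{equation}
queries and operations. Here $c$ is an absolute constant and $C$ depends only on $L$ and $T$.
\end{result}

For fixed $L$ and $T$ (and $m$, in Result \ref{res:var}), the choice $\eta=(\log(1/\epsilon))^{-1/19}$ turns the dependence on $\epsilon$ in both Results into $\epsilon^{-1}\exp(O(\log^{18/19}(1/\epsilon)))=\epsilon^{-1-o(1)}$.

\subsection{Lower Bounds}

We finish with the standard reduction from estimating the mean of a bit string. Take $\mu=0$, $\sigma=I$, $f=0$ and $T=1$, so that $u(0,0)=\E g(G)$. Let $n=\lceil2\log_2(1/\epsilon)\rceil\le d$. Given bits $b$ indexed by the $2^n$ orthants of $\R^n$, put
\begin{equation}
g(x)=b_{\mathrm{sgn}(x_1,\dots,x_n)}\,\varphi(x),\qquad\varphi(x)=\min\{1,|x_1|,\dots,|x_n|\}.
\end{equation}
This function vanishes on the boundaries of the orthants, so it is $1$-Lipschitz. The solution is its heat flow, and both assumptions hold with $L=B=1$ and $m=0$. A query to $g$ can be simulated with two queries to $b$.

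By symmetry, $u(0,0)$ is the mean of the bits multiplied by $\E\varphi(G)$. A union bound shows that $\varphi(G)\ge1/(2n)$ with probability at least $1-1/\sqrt{2\pi}>1/2$, so $\E\varphi(G)\ge1/(4n)$. An estimate of $u(0,0)$ with error $\epsilon$ thus gives the mean of $2^n\ge\epsilon^{-2}$ bits to within $8n\epsilon$, with probability at least $3/4$. Lemma \ref{lem:lower} yields the following.

\begin{result}[Optimality of the Exponent]\label{res:lower}
Let $\epsilon$ be sufficiently small and $d\ge\lceil2\log_2(1/\epsilon)\rceil$. On the class of either Result \ref{res:const} or Result \ref{res:var}, with $L=B=T=1$, estimating $u(0,0)$ with error $\epsilon$ requires $\Omega(\epsilon^{-1}/\log(1/\epsilon))$ quantum queries and $\Omega(\epsilon^{-2}/\log^2(1/\epsilon))$ classical randomised queries.
\end{result}

\section{Discussion}
\label{sec:disc}

In Section \ref{sec:gauss} we showed that a Gaussian weight removes the dimension overhead of multivariate quantum mean estimation. In Section \ref{sec:picard} we showed that quantum estimators can be nested to any depth while losing only an arbitrarily small power of the accuracy. Section \ref{sec:pde} turned these tools into PDE solvers. Compared with \cite{mouton}, the exponent of $1/\epsilon$ falls from $2$ to $1+o(1)$, and the guarantee concerns the solution of the PDE. The output is a classical number, and no quantum random access memory is used. By Result \ref{res:lower}, in high dimension the speedup holds against every classical algorithm with the same access to the data.

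Several cases remain open. We do not cover a diffusion matrix that is both non-constant and degenerate. For non-constant coefficients, our bound is polynomial in $d$ only when $m$ is small, and it would be useful to extend Result \ref{res:gauss} to the weights of Lemma \ref{lem:weight}. A nonlinearity that is Lipschitz in the unweighted Euclidean norm satisfies Eq.~\eqref{eq:lip} only after multiplying $L$ by $\sqrt d$. This applies, after truncation, to the Hamilton--Jacobi--Bellman example of \cite{han,mouton}. The exponent $1+\eta$ then still holds for every $d$, but our prefactor is no longer polynomial in $d$.

Finally, the results are asymptotic. We have not optimised the powers of $\eta$, $d$ and $B$, and the constants are far too large for practical use. We do not know whether the factor $\epsilon^{-o(1)}$ can be reduced to a power of $\log(1/\epsilon)$.

\appendix

\section{Quantum Computational Model}
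\label{app:model}

We use the model of \cite{mouton}. A query is one use of a unitary $|x\rangle|y\rangle\mapsto|x\rangle|y\oplus\phi(x)\rangle$, where $\phi$ is one of $\mu,\sigma,f,g$. Inverse and controlled uses count as queries too. Real numbers are held in registers long enough for rounding errors to be neglected, and our query counts do not depend on this length. An operation is an elementary gate, an arithmetic step or controlled rotation on such registers, or the loading of an explicit one-dimensional distribution.

Every subroutine is a unitary circuit of fixed size, controlled on its input, with all measurements deferred. Its output is the random variable obtained by measuring its output register. It can therefore be used as the sampler of another estimator.

The estimators of Lemma \ref{lem:qamc} and Result \ref{res:gauss} make a fixed number of calls, whether or not their moment bounds hold. Per call, they add reflections and controls whose size is at most a constant times that of the called circuit. They also add $d\,\mathrm{polylog}(dM)$ further operations. In Section \ref{sec:picard}, the former are absorbed into $c_1$ and the latter into $\Gamma$. The recursion there thus bounds operations as well as queries. The logarithms in $\Gamma$ are absorbed by halving $\eta$.

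\section{Classical and Quantum Methods}
\label{app:tools}

\begin{lemma}[QAMC \cite{montanaro}]\label{lem:qamc}
Let a circuit have a real output $X$, and let $M\ge2$.
\begin{enumerate}
\item[(a)] If $X$ has standard deviation at most $\nu$, then $\E X$ can be estimated to within $\nu/M$, except with probability $\gamma\le1/3$, using $O(M\log^2M\log(1/\gamma))$ calls to the circuit and its inverse.
\item[(b)] If $\|X\|_2\le\nu$, then $\E X$ can be estimated with root-mean-squared error $\nu/M$ using $O(M\log^3M)$ calls.
\end{enumerate}
\end{lemma}

Part (a) is the bounded-variance estimator of \cite{montanaro}, followed by a median. For part (b), apply (a) with $2M$ and $\gamma=1/(8M^2)$, and clip the output to $[-\nu,\nu]$, as in \cite{swb}.

\begin{lemma}[Mean of a Bit String \cite{nayak,ceg}]\label{lem:lower}
For $0<\delta\le1/8$, estimating the mean of $N$ bits to within $\delta$, with probability at least $3/4$, requires $\Omega(\min\{N,\delta^{-1}\})$ quantum queries and $\Omega(\min\{N,\delta^{-2}\})$ classical randomised queries.
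\end{lemma}

Lemma \ref{lem:weight} uses the standard inequality $\E_P(\sqrt{dP'/dP}-1)^2\le\KL(P\|P')$ for equivalent laws, together with the following bound.

\begin{lemma}[Relative Entropy of Gaussians]\label{lem:kl}
If $\|\sigma^{-1}\|_{\rm op}\le L$ and $\|\sigma'^{-1}\|_{\rm op}\le L$, then
\begin{equation}
\KL\big(\mathcal N(z,h\sigma\sigma^\top)\,\big\|\,\mathcal N(z',h\sigma'\sigma'^\top)\big)\le\frac{L^2|z-z'|^2}{2h}+2L^2\|\sigma-\sigma'\|_F^2.
\end{equation}
\end{lemma}

\emph{Proof.} The left-hand side equals $|\sigma'^{-1}(z-z')|^2/(2h)$ plus the relative entropy of the centred laws. The latter is at most the sum of the relative entropies in both directions. With $E=\sigma'^{-1}\sigma$, this sum is
\begin{equation}
\tfrac12\big(\|E\|_F^2+\|E^{-1}\|_F^2-2d\big)=\tfrac12\|E-E^{-\top}\|_F^2.
\end{equation}
Both $\|E-I\|_F$ and $\|E^{-1}-I\|_F$ are at most $L\|\sigma-\sigma'\|_F$, which gives the claim. $\square$

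\end{document}
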